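\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ex}{\mathcal{E}_x}
\newcommand{\Ev}{\mathcal{E}_v}
\newcommand{\Ccor}{\mathcal{C}}
\newcommand{\Wx}{\mathcal{W}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Ly}{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
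\DeclareMathOperator{\Law}{Law}

\title[A short proof of square-root mixing]{A short proof of square-root
condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bou-Rabee recently showed that the OBABO scheme, Metropolis-adjusted with Neal's
non-reversibly updated uniform, mixes from an $L^2$ warm start at a gradient cost
that grows like the square root of the condition number. We give a short proof of
this theorem, under the same hypotheses and with a slightly smaller logarithmic
factor. The change of Lu's transport corrector over a velocity Verlet step is
bounded by applying one transport inequality twice, to the step and to its time
reversal, so that no differentiation in time or regularization is needed. Large
energies are removed by conditioning the whole path, and Nelson's hypercontractive
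inequality shows that the decay of entropy survives the conditioning. The proof
uses no drift condition, moment estimate or maximal coupling.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a target density proportional to $e^{-U}$ on $\R^d$, where the eigenvalues
of $\nabla^2U$ lie in $[m,L]$, and let $\kappa=L/m$. With friction of order
$\sqrt m$, the kinetic Langevin diffusion relaxes in a time of order $m^{-1/2}$,
both in $L^2$ \cite{CLW23} and in relative entropy \cite{Lu26}. An explicit
integrator takes steps of length at most of order $L^{-1/2}$, so one hopes for a
sampler whose cost is proportional to $\sqrt\kappa$.

Bou-Rabee \cite[Theorem~1]{BR26} proved such a bound for a Metropolis-adjusted
discretization when $\nabla^2U$ is Lipschitz. His proof has two long parts: a
discrete version of Lu's entropic hypocoercivity, and the control of the unadjusted
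chain at high energy. This paper reproves the theorem with a short replacement for
each part.

\subsection{The sampler and the main result}

A step of the sampler partially refreshes the velocity, proposes a velocity Verlet
move, and partially refreshes the velocity again. The move is accepted if its
energy error is smaller than a threshold $\ell$, and the error is then subtracted
from $\ell$; this is the rule of Neal \cite{Nea20}. A new exponential threshold is
drawn once every $E$ steps, and these $E$ steps form an epoch.

Let $L_H$ be the Lipschitz constant of $\nabla^2U$, let $l_H=L_Hm^{-3/2}$, and let
$M_2$ be the $L^2$ norm of the initial density with respect to equilibrium.
Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
O\Big(\big(\Lambda\sqrt{\kappa D}+\Lambda^{3/2}\sqrt{l_H}\,D^{3/4}\big)
\log(2/\varepsilon)\Big)
\end{equation}
gradient evaluations give total variation error at most $\varepsilon$, where
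$D=d+\log(M_2/\varepsilon)$ and $\Lambda=\log(2+\kappa+l_H+D)$. The bound in
\cite{BR26} is \eqref{eq:intro} with $\Lambda^{3/2}$ in both terms.

\subsection{Ingredients of the proof}

We keep Lu's corrector $\Ccor=\E\langle v,X-T(X)\rangle$, where $T$ transports the
law of the position $X$ optimally to the target \cite{Lu26}. From \cite{BR26} we
keep the plan of following the entropy plus a multiple of $\Ccor$ along the
discrete chain, and the telescoping of the energy errors. The other ingredients are
as follows.

\emph{(a) An entropy inequality for couplings.} If $B$ remains random given $A$,
then $(A,B)$ is not an optimal coupling of its marginals.
Proposition~\ref{prop:coupling} bounds the excess cost from below by entropies. It
is a known inequality of entropic optimal transport, and we prove it with one
integration by parts.

\emph{(b) The Verlet step taken whole.} We apply (a) to $A=T(X)$ and the position
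$B$ after a Verlet step, and again to the reversed step. The sum of the two
inequalities is the required bound on the increment of $\Ccor$
(Proposition~\ref{prop:verlet}). In \cite{BR26} this bound comes from
differentiating along the free flight, which calls for the Monge--Amp\`ere
equation, Alexandrov Hessians, an approximation argument and a separate entropy
inequality for the interior of the flight (Sections~3 and 4.3--4.5 and Appendix~A
there). Here the map $T$ is never differentiated, and the interior of the flight
plays no role.

\emph{(c) Conditioning.} We condition the unadjusted chain on the event $\Good$
that its energy stays below a level $R$ throughout the epoch. This event is likely
because, until it fails, the unadjusted chain agrees with the adjusted one when
$\ell$ is not too small, and the adjusted chain stays warm (Lemma~\ref{lem:good}).
Conditioning leaves the deterministic Verlet moves unchanged. It perturbs the
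Gaussian refreshments, at a total entropic cost of at most $-\log\PP(\Good)$, and
Nelson's inequality converts this cost into an additive error
(Lemma~\ref{lem:refresh}). This takes the place of the drift estimate, the stopped
moments and the comparison chain of \cite[Sections~5.3 and~5.4]{BR26}.

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

By (b) and (c), the relative entropy of the conditioned chain falls from $O(D)$ to
a small constant in a time of order $m^{-1/2}\log(2D)$. On $\Good$ the accumulated
energy error is at most a small constant $\delta$; this is the only use of $L_H$.
Hence no move is rejected on $\Good\cap\{\ell>\delta\}$, and one epoch brings every
warm law within total variation distance $1/8$ of equilibrium. As long as the error
exceeds $\varepsilon$, the normalized positive and negative parts of the difference
from equilibrium are themselves warm. Each epoch therefore divides the error by at
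least four.

\subsection{Relation to the literature}

\emph{Adjusted samplers.} The closest work is \cite{BR26}. The energy identity, the
invariance argument, the acceptance criterion and the tail bound used below are
elementary facts that appear there (Lemmas~2.1, 2.3 and~5.4 and Proposition~5.1);
we prove what we need of them. The comparison of adjusted and unadjusted chains on
an energy sublevel set goes back to Bou-Rabee and Oberd\"orster \cite{BRO24}. Two
later papers build on the entropy argument of \cite{BR26}. Oberd\"orster
\cite{Obe26} reaches $d^{1/4}$ for the same chain from sufficiently warm starts,
under a stronger, Frobenius-norm hypothesis on the Hessian. Bou-Rabee \cite{BR26b}
treats randomized Hamiltonian Monte Carlo, where reversibility allows him to work
with initial laws of bounded energy instead of point starts; the free-flight
inequality is still used there.

\emph{Entropic hypocoercivity.} Proposition~\ref{prop:verlet} is a discrete
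counterpart of the differential inequalities in \cite{Lu26,MSWW26}. Li and Lu
\cite{LL26a,LL26b} proved modified entropy estimates for the diffusion perturbed by
a control, and obtained hypercontractivity. Step (c) uses the same principle in
discrete time, with the control produced by conditioning. The available $L^2$
methods give a mixing time that is polynomial in $\log M_2$ \cite{CLW23,LuLuo26},
whereas \eqref{eq:intro} rests on a time that is logarithmic in $\log M_2$.

\emph{Transport inequalities.} Proposition~\ref{prop:coupling} is usually deduced
from the dynamic formulation of the Schr\"odinger problem \cite{CGP16,GLR17}; see
\cite{CRLVP20}. The proof below combines the integral maximum principle for the
heat equation \cite{Gri94} with Hopf--Lax duality, as used in \cite{BGL01}. When
the velocity is Gaussian and independent of the position, our one-sided bound
\eqref{eq:evi} has the form of the inequality of Durmus, Majewski and Miasojedow
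\cite{DMM19} for the unadjusted Langevin algorithm. The passage from Nelson's
inequality to its entropic form is an instance of the duality in \cite{CC09}.

\subsection{Organization}

The chain and the theorem are stated in Section~\ref{sec:setting}.
Section~\ref{sec:coupling} proves (a), Section~\ref{sec:hypo} contains the two
one-step estimates, and Section~\ref{sec:cond} applies them to the conditioned
chain. The theorem is proved in Section~\ref{sec:main}, and
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Setting and main result}\label{sec:setting}

\subsection{Notation and assumptions}

The hypotheses are those of \cite{BR26}, with $\|\cdot\|$ the operator norm and
$0<m\le L$:
\begin{itemize}
\item[(A1)] $U\in C^2(\R^d)$ and $mI\preceq\nabla^2U\preceq LI$;
\item[(A2)] $\|\nabla^2U(x)-\nabla^2U(y)\|\le L_H|x-y|$ for $x,y\in\R^d$.
\end{itemize}
Write $\kappa=L/m$, $l_H=L_Hm^{-3/2}$ and $H(x,v)=U(x)-\min U+\frac12|v|^2$. The
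equilibrium law is $\mu=\mu_x\otimes\varphi\propto e^{-H}$, where
$\mu_x\propto e^{-U}$ and $\varphi=\mathcal N(0,I)$. The image of a law $p$ under a
map or kernel $Q$ is $pQ$, and $\TV(p,q)=\sup_A|p(A)-q(A)|$. Relative entropy is
$\KL$, and differential entropy is $\dent$. The transport cost
$\Tc(\alpha,\beta)$ is the infimum of $\frac12\E|A-B|^2$ over couplings of
$A\sim\alpha$ and $B\sim\beta$.

\subsection{The adjusted chain}

Fix a step size $h>0$ and put $\bar h=h\sqrt L$. The friction is $2\sqrt m$, so
that a half-step of refreshment is
\[
O^\xi(x,v)=\big(x,\,rv+\sqrt{1-r^2}\,\xi\big),\qquad r=e^{-\sqrt m\,h}.
\]
Taking $\xi\sim\varphi$ gives a kernel $O$, which preserves $\mu$. For $w=(x,v)$,
the velocity Verlet map $\Phi$ is given by
\[
V=v-\tfrac h2\nabla U(x),\qquad x'=x+hV,\qquad
\Phi(w)=\big(x',\,V-\tfrac h2\nabla U(x')\big).
\]
We call $V=V(w)$ the flight velocity and $\Delta H=H\circ\Phi-H$ the energy error.
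The map $\Phi$ is a composition of three shears, so it is a bijection that
preserves Lebesgue measure. With $S(x,v)=(x,-v)$, the formulas give
\begin{equation}\label{eq:rev}
V\circ S\circ\Phi=-V,\qquad\Phi\circ S\circ\Phi=S .
\end{equation}

\begin{definition}[One epoch]\label{def:chain}
Given $E\in\mathbb N$ and a state $z\in\R^{2d}$, draw independently
$\ell\sim\mathrm{Exp}(1)$ and $\xi_k,\xi_k'\sim\varphi$ for $0\le k<E$. For
$k=0,\dots,E-1$ in turn, put $w=O^{\xi_k}(z)$ and update
\[
(z,\ell)\leftarrow
\begin{cases}
\big(O^{\xi_k'}(\Phi(w)),\ \ell-\Delta H(w)\big)&\text{if }\ell>\Delta H(w)
\quad\text{(acceptance)},\\
\big(O^{\xi_k'}(S(w)),\ \ell\big)&\text{otherwise}.
\end{cases}
\]
The kernel that takes the initial value of $z$ to its final value is denoted $P$.
\end{definition}

\begin{lemma}[Invariance]\label{lem:inv}
If an epoch starts from $\mu$, then each of the states $w$ and $z$ in
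Definition~\ref{def:chain} has law $\mu$. In particular $\mu P=\mu$.
\end{lemma}

\begin{proof}
We check that every operation preserves
$\mu\otimes\mathrm{Exp}(1)\propto e^{-H-\ell}1_{\{\ell>0\}}$. This is clear for $O$
and $S$. By \eqref{eq:rev}, the map
$\Upsilon(w,\ell)=(S(\Phi(w)),\ell-\Delta H(w))$ is an involution of
$\R^{2d}\times\R$. It preserves Lebesgue measure and $H+\ell$, and it exchanges the
two inequalities defining $\mathcal A=\{\ell>0,\ \ell>\Delta H(w)\}$. So the map
equal to $\Upsilon$ on $\mathcal A$ and to the identity elsewhere preserves
$\mu\otimes\mathrm{Exp}(1)$. This map followed by $S$ is the accept/reject move.
\end{proof}

\subsection{Main result}

\begin{mainthm}[Mixing from a warm start]\label{thm:main}
Let $U$ satisfy (A1) and (A2), let $0<\varepsilon<1$, and let $\nu$ be a law on
$\R^{2d}$ for which $M_2=\|\dd\nu/\dd\mu\|_{L^2(\mu)}$ is finite. Set
\[
D=d+\log(M_2/\varepsilon),\qquad\Lambda=\log(2+\kappa+l_H+D),\qquad
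N=\lceil\log(2/\varepsilon)/\log4\rceil .
\]
One can choose $\bar h$ and $E$, as functions of $\kappa,l_H,d,M_2,\varepsilon$
alone, so that $\TV(\nu P^N,\mu)\le\varepsilon$ and
\[
NE\le C_0\big(\Lambda\sqrt{\kappa D}+\Lambda^{3/2}\sqrt{l_H}\,D^{3/4}\big)
\log(2/\varepsilon),
\]
with $C_0$ an absolute constant.
\end{mainthm}

The $N$ epochs use $NE+1$ gradients, one at the initial position and one at each
proposal. Since $\Lambda>1$, the statement contains \cite[Theorem~1]{BR26}.

Let $x_*$ minimize $U$. In the variable $\sqrt m\,(x-x_*)$, the chain is that of
Definition~\ref{def:chain} with step size $\sqrt m\,h$ and with $(m,L,L_H)$
replaced by $(1,\kappa,l_H)$. From now on we therefore assume
\[
m=1,\qquad L=\kappa,\qquad L_H=l_H,\qquad\min U=U(0)=0 .
\]

\subsection{Classical results used}

We use freely the chain rule and convexity of relative entropy, Pinsker's
inequality $\TV^2\le\frac12\KL$, and Gibbs' inequality: if $k\ge0$ and
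$\int k\,\dd\lambda\le1$, then
$\int\log k\,\dd\pi\le\int\log(\dd\pi/\dd\lambda)\,\dd\pi$ for every law
$\pi\ll\lambda$ for which both sides are defined. By Jensen's inequality, a kernel
that preserves $\mu$ does not increase the $L^2(\mu)$ norm of a density. Beyond
these, the proof relies on four textbook results. In (F1), (F2) and (F3),
$\alpha$ and $\beta$ are laws on $\R^d$ with finite second moments.

\begin{itemize}
\item[(F1)] \emph{Brenier's theorem} \cite{Bre91}. If $\alpha$ has a density, there
is an $\alpha$-a.e.\ unique map $T$ that pushes $\alpha$ to $\beta$ and satisfies
$\frac12\int|x-T(x)|^2\,\dd\alpha=\Tc(\alpha,\beta)$.

\item[(F2)] \emph{Talagrand's inequality} \cite{OV00}. If $\beta\propto e^{-\psi}$
with $\psi\in C^2$ and $\nabla^2\psi\succeq I/s$, $s>0$, then
$\Tc(\alpha,\beta)\le s\KL(\alpha\|\beta)$. Comparing means gives
\begin{equation}\label{eq:mean}
\Big|\int y\,\alpha(\dd y)-b\Big|^2\le2s\KL\big(\alpha\,\|\,\mathcal N(b,sI)\big).
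\end{equation}

\item[(F3)] \emph{The Hopf--Lax formula and Kantorovich duality}
\cite[Section~3.3]{Eva10}, \cite[Theorem~5.10]{Vil09}. For bounded Lipschitz $f$,
put $f_0=f$ and $f_s(y)=\inf_x\{f(x)+|x-y|^2/(2s)\}$. Then $f_s(y)$ is bounded and
Lipschitz in $(s,y)\in[0,\infty)\times\R^d$, and
$\partial_sf_s=-\frac12|\nabla f_s|^2$ almost everywhere. For $t>0$,
\[
\frac1t\,\Tc(\alpha,\beta)=\sup_f\Big\{\int f_t\,\dd\beta-\int f\,\dd\alpha\Big\},
\]
the supremum being over bounded Lipschitz $f$.\footnote{Duality is often stated for
bounded continuous $f$. Such an $f$ can be replaced by
$\sup_y\{f_t(y)-|\cdot-y|^2/(2t)\}\le f$, which is bounded and Lipschitz and has
the same $f_t$.}

\item[(F4)] \emph{Nelson's inequality} \cite{Nel73}, in two-function form. For
$0<a<1$, let $\gamma_a$ be the law of $(\xi,a\xi+\sqrt{1-a^2}\,\xi')$, where
$\xi,\xi'\sim\varphi$ are independent. If $f$ and $g$ are probability densities
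with respect to $\varphi$, then
$\int\big(f(u)g(v)\big)^{1/(1+a)}\gamma_a(\dd u,\dd v)\le1$.
\end{itemize}

\section{An entropy inequality for couplings}\label{sec:coupling}

\begin{proposition}\label{prop:coupling}
Let $A,B$ be random vectors in $\R^d$ with finite second moments and a joint
density such that $\dent(A,B)>-\infty$. For every $t>0$,
\begin{equation}\label{eq:coupling}
\Tc(\Law A,\Law B)\le\tfrac12\E|A-B|^2
-t\big[\dent(B|A)-\tfrac d2\log(2\pi t)\big]+\tfrac t2\big[\dent(B)-\dent(A)\big].
\end{equation}
\end{proposition}

\begin{proof}
The second moments bound all the entropies from above, and then
$\dent(A,B)\le\dent(A)+\dent(B)$ shows that they are finite. Let $f$ and $f_s$ be
as in (F3), and let $\varphi_s$ be the density of $\mathcal N(0,sI)$. For
$\psi\in C_c^\infty(\R^d)$, the function $\psi_s=\psi*\varphi_s$ solves
$\partial_s\psi_s=\frac12\Delta\psi_s$, and it decays rapidly with all its
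derivatives, uniformly in $s\le t$. Integrating by parts,
\begin{align*}
\int\psi_t^2e^{2f_t}-\int\psi^2e^{2f}
&=\int_0^t\!\!\int\big(\psi_s\Delta\psi_s-\psi_s^2|\nabla f_s|^2\big)e^{2f_s}
\,\dd y\,\dd s\\
&=-\int_0^t\!\!\int|\nabla\psi_s+\psi_s\nabla f_s|^2e^{2f_s}\,\dd y\,\dd s\le0 .
\end{align*}
Thus $\|e^{f_t}(\psi*\varphi_t)\|_2\le\|e^f\psi\|_2$, and this extends to all
$\psi\in L^2(\R^d)$ because $f$ and $f_t$ are bounded.

Let $\alpha$ and $\beta$ be the densities of $A$ and $B$, and take
$\psi=e^{-f}\sqrt\alpha$. By the Cauchy--Schwarz inequality, the function
\[
k(x,y)=\sqrt{\alpha(x)\beta(y)}\;e^{f_t(y)-f(x)}\,\varphi_t(y-x)
\]
has integral $\int\sqrt\beta\,e^{f_t}(\psi*\varphi_t)\le1$. Gibbs' inequality
$\E\log k(A,B)\le-\dent(A,B)$ now reads
\[
\E\big[f_t(B)-f(A)\big]\le\frac{\E|A-B|^2}{2t}+\frac d2\log(2\pi t)
+\frac{\dent(A)+\dent(B)}2-\dent(A,B).
\]
Take the supremum over $f$, multiply by $t$, and write
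$\dent(A,B)=\dent(A)+\dent(B|A)$.
\end{proof}

\section{One-step estimates for OBABO}\label{sec:hypo}

Only (A1) is used in this section.

\subsection{Functionals}

Call a law $p$ on $\R^{2d}$ \emph{admissible} if it has finite second moments and
$\Ent(p)=\KL(p\|\mu)$ is finite. Let $(X,v)\sim p$, and let $T$ be the map of (F1)
from $\Law X$ to $\mu_x$. Following \cite{Lu26,BR26}, we work with
\begin{align*}
\Ex(p)&=\KL(\Law X\,\|\,\mu_x),&\Ev(p)&=\E\KL\big(\Law(v|X)\,\|\,\varphi\big),\\
\Wx(p)&=\tfrac12\E|X-T(X)|^2,&\Ccor(p)&=\E\langle v,X-T(X)\rangle .
\end{align*}
The chain rule gives $\Ent=\Ex+\Ev$. By (F2), $\Wx\le\Ex$ and
$\E|\E[v|X]|^2\le2\Ev(p)$. Conditioning on $X$ in the definition of $\Ccor$ yields
\begin{equation}\label{eq:static}
|\Ccor|\le2\sqrt{\Ev\Wx}\le\Ent .
\end{equation}
The map $\Phi$ has linear growth and preserves differential entropy, and $H$ has
quadratic growth. Hence $p\Phi$ is admissible, and
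\begin{equation}\label{eq:entPhi}
\Ent(p\Phi)=\Ent(p)+\E_p\Delta H .
\end{equation}

\subsection{The corrector over a Verlet step}

\begin{proposition}\label{prop:verlet}
For admissible $p$ and $q=p\Phi$,
\begin{equation}\label{eq:verlet}
\Ccor(q)-\Ccor(p)\le h\big[\Ev(p)+\Ev(q)\big]-\tfrac h2\big[\Ex(p)+\Wx(p)\big]
+\tfrac{\kappa h^3}2\,\E_p|V|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The forward step.} Let $(X,v)\sim p$, $Y=T(X)$, $g=\nabla U(X)$ and
$X'=X+hV$, so that $X'+\frac{h^2}2g=X+hv$. Since $Y$ is a function of $X$,
\[
\dent(X'|Y)\ge\dent(X'|X)=\dent(v|X)+d\log h
=\tfrac12\E|v|^2-\Ev(p)+\tfrac d2\log(2\pi h^2).
\]
Since $Y\sim\mu_x$ and $X'$ is the position under $q$,
\[
\dent(X')-\dent(Y)=\E\big[U(X')-U(Y)\big]-\Ex(q).
\]
The pair $(Y,X')$ has a density, because $Y$ has one and $X'$ has one given $X$,
and its entropy is bounded below by the first display. So
Proposition~\ref{prop:coupling} applies with $A=Y$, $B=X'$ and $t=h^2$, and gives
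\[
\Wx(q)+\tfrac{h^2}2\Ex(q)\le h^2\Ev(p)
+\tfrac12\E\Big[|X'-Y|^2+h^2\big(U(X')-U(Y)\big)-h^2|v|^2\Big].
\]
Expanding $U(X')$ and $U(Y)$ about $X$ by (A1), and completing a square, we have
\begin{gather*}
U(X')-U(Y)\le\langle g,X'-Y\rangle-\tfrac12|X-Y|^2+\tfrac{\kappa h^2}2|V|^2,\\
|X'-Y|^2+h^2\langle g,X'-Y\rangle\le\big|X'-Y+\tfrac{h^2}2g\big|^2=|X-Y+hv|^2 .
\end{gather*}
The terms $h^2|v|^2$ cancel, and we obtain
\begin{equation}\label{eq:evi}
\Wx(q)+\tfrac{h^2}2\Ex(q)\le\big(1-\tfrac{h^2}2\big)\Wx(p)+h\,\Ccor(p)+h^2\Ev(p)
+\tfrac{\kappa h^4}4\E_p|V|^2 .
\end{equation}

\emph{The reversed step.} By \eqref{eq:rev}, $\Phi$ takes $qS$ to $pS$, and
$\E_{qS}|V|^2=\E_p|V|^2$. Reversing the velocity changes the sign of $\Ccor$ and
leaves $\Ex$, $\Ev$ and $\Wx$ unchanged. Hence \eqref{eq:evi}, applied to $qS$, is
\[
\Wx(p)+\tfrac{h^2}2\Ex(p)\le\big(1-\tfrac{h^2}2\big)\Wx(q)-h\,\Ccor(q)+h^2\Ev(q)
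+\tfrac{\kappa h^4}4\E_p|V|^2 .
\]
Add this to \eqref{eq:evi}, cancel $\Wx(p)+\Wx(q)$, use $\Ex(q)+\Wx(q)\ge0$, and
divide by $h$.
\end{proof}

\subsection{A perturbed refreshment}

Put $a=r^2=e^{-2h}$. The two half-steps between consecutive Verlet moves replace a
velocity $u$ by a sample from $\mathcal N(au,(1-a^2)I)$. The next lemma allows any
other rule, at a price given by its relative entropy.

\begin{lemma}\label{lem:refresh}
Let $h\le\frac12$, and let $X,u,v$ be random vectors with finite second moments.
Suppose that $q=\Law(X,u)$ is admissible and that
\[
c=\E\KL\big(\Law(v|X,u)\,\big\|\,\mathcal N(au,(1-a^2)I)\big)<\infty .
\]
Then $p=\Law(X,v)$ is admissible, $\Ex(p)=\Ex(q)$, $\Wx(p)=\Wx(q)$, and
\begin{align}
\Ev(p)&\le(1-h)\,\Ev(q)+2c,\label{eq:refE}\\
\Ccor(p)&\le\Ccor(q)+\tfrac h2\Wx(q)+16h\,\Ev(q)+16c .\label{eq:refC}
\end{align}
\end{lemma}

\begin{proof}
The laws $p$ and $q$ share their position marginal, hence also $\Ex$, $\Wx$ and
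$T$. Note that $h\le1-a\le2h$ and $1-a^2\le4h$.

\emph{Entropy.} Let $\pi$ be a law on $\R^{2d}$ with $\KL(\pi\|\gamma_a)<\infty$
and marginals $f\varphi$ and $g\varphi$. By (F4), Gibbs' inequality applies to
$k(u,v)=(f(u)g(v))^{1/(1+a)}$, so
\[
\KL(f\varphi\|\varphi)+\KL(g\varphi\|\varphi)\le(1+a)\KL(\pi\|\gamma_a).
\]
Use this for $\pi=\Law(u,v|X)$ and average over $X$. By the chain rule,
$\E\KL(\pi\|\gamma_a)=\Ev(q)+c$. Therefore $\Ev(p)\le a\,\Ev(q)+(1+a)c$, which
gives \eqref{eq:refE} and admissibility.

\emph{Corrector.} Write $v-u=(v-au)-(1-a)u$. By \eqref{eq:mean},
\[
\big\|\E[v-u|X]\big\|_{L^2}
\le\big\|\E[v-au|X,u]\big\|_{L^2}+2h\big\|\E[u|X]\big\|_{L^2}
\le\sqrt{8hc}+2h\sqrt{2\Ev(q)} .
\]
Since $\|X-T(X)\|_{L^2}=\sqrt{2\Wx(q)}$, the Cauchy--Schwarz inequality gives
\[
\Ccor(p)-\Ccor(q)\le4\sqrt{h\Wx(q)}\,\Big(\sqrt c+\sqrt{h\Ev(q)}\Big).
\]
Two applications of $4st\le\frac14s^2+16t^2$ give \eqref{eq:refC}.
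\end{proof}

\section{The non-reversibly updated uniform and the conditioned chain}
\label{sec:cond}

Fix $M\ge1$ and a law $\rho$ with $\|\dd\rho/\dd\mu\|_{L^2(\mu)}\le M$. Put
$D=d+\log M$ and $\delta=10^{-3}$. Throughout this section, $h$, $E$ and an energy
level $R$ are assumed to satisfy
\begin{gather}
2\kappa h^2R+l_HEh^3R^{3/2}\le\delta,\label{eq:ca}\\
R\ge4D+2\log(4E/\delta^2),\label{eq:cb}\\
(E-1)h\ge42\log(43D/\delta).\label{eq:cc}
\end{gather}
In particular $\kappa h^2\le1$ and $h\le\frac12$.

Run one adjusted epoch from $Z_0\sim\rho$, and let $\ell$ denote the initial value
of its threshold. With the same $Z_0$ and the same noises, define the unadjusted
chain and its accumulated energy error by
\[
W_k=O^{\xi_k}(Z_k),\qquad Z_{k+1}=O^{\xi_k'}(\Phi(W_k)),\qquad
\Sigma_n=\sum_{k<n}\Delta H(W_k).
\]
This chain is independent of $\ell$. We shall condition on the event
\[
\Good=\{H(W_k)\le R\ \text{for all }0\le k<E\}.
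\]

\subsection{Acceptance below the energy level}

\begin{lemma}[Telescoping]\label{lem:energy}
Let $n\le E$, and suppose that $H(W_k)\le R$ for all $k<n$. Then
$|V(W_k)|^2\le4R$ for $k<n$, and $|\Sigma_k|\le\delta$ for $k\le n$. If also
$\ell>\delta$, the adjusted chain accepts its first $n$ moves.
\end{lemma}

\begin{proof}
For $w=(x,v)$, the velocities before and after the Verlet step are
$V+\frac h2\nabla U(x)$ and $V-\frac h2\nabla U(x')$. Put
$G=\frac{h^2}8|\nabla U|^2$ and $f(t)=U(x+thV)$. Expanding the two kinetic energies
gives $\Delta H(w)=G(x')-G(x)+\tau$, where
\[
\tau=f(1)-f(0)-\tfrac12\big[f'(0)+f'(1)\big]
=\int_0^1\big(\tfrac12-t\big)\big[f''(t)-f''(\tfrac12)\big]\,\dd t .
\]
By (A2), $|\tau|\le l_Hh^3|V|^3/12$. Now let $H(w)\le R$. By (A1),
$|\nabla U|^2\le2\kappa U$, so $|V|^2\le2|v|^2+\kappa h^2U(x)\le4R$. Both
$|\nabla U(x)|$ and $|\nabla U(x')|$ are at most
$\sqrt{2\kappa R}+\kappa h|V|\le4\sqrt{\kappa R}$. Hence
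\[
G(x),\,G(x')\in[0,2\kappa h^2R],\qquad|\tau|\le l_Hh^3R^{3/2}.
\]
The points $\Phi(W_k)$ and $W_{k+1}$ have the same position, so the $G$ terms in
$\Sigma_k$ telescope, and \eqref{eq:ca} gives $|\Sigma_k|\le\delta$ for $k\le n$.
Finally, after $k$ consecutive acceptances the adjusted chain is at $Z_k$ with
threshold $\ell-\Sigma_k$, and it accepts the next move if $\ell>\Sigma_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:good}
$\PP(\Good)\ge1-\delta$.
\end{lemma}

\begin{proof}
Convexity gives $H(z/2)\le H(z)/2$, so $\int e^{-H/2}\le4^d\int e^{-H}$, and
$\mu(H>R)\le4^de^{-R/2}$ by Markov's inequality. Let $\mathcal B$ be the event that
at least one of the $E$ states $w$ of the \emph{adjusted} epoch has $H(w)>R$. From
the initial law $\mu$ its probability would be at most $E4^de^{-R/2}$, by
Lemma~\ref{lem:inv}. From $\rho$, the Cauchy--Schwarz inequality and \eqref{eq:cb}
give
\[
\PP(\mathcal B)\le M\big(E4^de^{-R/2}\big)^{1/2}\le\sqrt E\,e^{D-R/4}\le\delta/2 .
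\]
On $\Good^c\cap\{\ell>\delta\}$, let $n<E$ be the first index with $H(W_n)>R$. By
Lemma~\ref{lem:energy} the first $n$ moves are accepted, so the adjusted chain also
visits $W_n$, and $\mathcal B$ occurs. As $\ell$ is independent of $\Good$, it
follows that $e^{-\delta}\,\PP(\Good^c)\le\delta/2$.
\end{proof}

\subsection{Entropy decay of the conditioned chain}

Let $\QQ=\PP(\,\cdot\,|\,\Good)$. For $0\le k<E$, let $p_k$ be the law of $W_k$
under $\QQ$, and let $q_{k+1}=p_k\Phi$.

\begin{proposition}\label{prop:decay}
$\Ent(q_E)\le12\delta$.
\end{proposition}

\begin{proof}
\emph{The cost of conditioning.} For $1\le k<E$, write $\Phi(W_{k-1})=(X_k,u_k)$
and $W_k=(X_k,v_k)$. Under $\PP$, the law of $v_k$ given $W_0,\dots,W_{k-1}$ is
$\mathcal N(au_k,(1-a^2)I)$. Put
\[
c_k=\E_\QQ\KL\big(\Law_\QQ(v_k|X_k,u_k)\,\big\|\,\mathcal N(au_k,(1-a^2)I)\big).
\]
By convexity, $c_k$ can only increase if we condition on all of
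$W_0,\dots,W_{k-1}$ instead of $(X_k,u_k)$. The chain rule for the path
$(W_0,\dots,W_{E-1})$ and Lemma~\ref{lem:good} therefore give
\begin{equation}\label{eq:cost}
\sum_{k=1}^{E-1}c_k\le\KL(\QQ\|\PP)=-\log\PP(\Good)\le2\delta .
\end{equation}
Also $p_0\le2\rho O$, so the density of $p_0$ has $L^2(\mu)$ norm at most $2M$, and
Jensen's inequality gives $\Ent(p_0)\le\log(4M^2)\le2D$. Every $p_k$ has bounded
support. By induction, using \eqref{eq:entPhi} and Lemma~\ref{lem:refresh} for
$(X_k,u_k,v_k)$ under $\QQ$, all the laws $p_k$ and $q_k$ are admissible.

\emph{One step.} For $1\le k\le E$ define
\[
F_k=\Ent(q_k)+\delta-\E_\QQ\Sigma_k,\qquad J_k=\Ccor(q_k)-h\,\Ev(q_k),\qquad
\Ly_k=20F_k+J_k .
\]
On $\Good$ we have $|\Sigma_k|\le\delta$ by Lemma~\ref{lem:energy}. Together with
\eqref{eq:static}, this gives
\begin{equation}\label{eq:equiv}
18\,\Ent(q_k)\le\Ly_k\le21\,\Ent(q_k)+40\delta .
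\end{equation}
Let $1\le k<E$. By \eqref{eq:entPhi} and \eqref{eq:refE},
\[
F_{k+1}-F_k=\Ent(p_k)-\Ent(q_k)=\Ev(p_k)-\Ev(q_k)\le-h\,\Ev(q_k)+2c_k .
\]
For $p=p_k$, the last term of \eqref{eq:verlet} is at most
$2\kappa h^3R\le h\delta$, by Lemma~\ref{lem:energy} and \eqref{eq:ca}. Using
\eqref{eq:verlet} and then \eqref{eq:refE} and \eqref{eq:refC},
\begin{align*}
J_{k+1}&\le\Ccor(p_k)+h\,\Ev(p_k)-\tfrac h2\big[\Ex(q_k)+\Wx(q_k)\big]+h\delta\\
&\le J_k+18h\,\Ev(q_k)-\tfrac h2\Ex(q_k)+17c_k+h\delta .
\end{align*}
Combining the two bounds, and then using \eqref{eq:equiv}, we get
\[
\Ly_{k+1}\le\Ly_k-\tfrac h2\Ent(q_k)+57c_k+h\delta
\le\big(1-\tfrac h{42}\big)\Ly_k+57c_k+2h\delta .
\]

\emph{Iteration.} By \eqref{eq:entPhi}, $\Ent(q_1)\le2D+\delta$, so
$\Ly_1\le43D$. With \eqref{eq:cost} and \eqref{eq:cc},
\[
18\,\Ent(q_E)\le\Ly_E\le43De^{-(E-1)h/42}+114\delta+84\delta\le199\delta .
\qedhere
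\]
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

The results of Section~\ref{sec:cond} give a bound for a single epoch. We iterate
this bound and then select the parameters.

\begin{proposition}[One epoch from a warm law]\label{prop:epoch}
Let $M\ge1$, $D=d+\log M$ and $\delta=10^{-3}$, and suppose that
\eqref{eq:ca}--\eqref{eq:cc} hold. Then $\TV(\rho P,\mu)\le\frac18$ for every law
$\rho$ with $\|\dd\rho/\dd\mu\|_{L^2(\mu)}\le M$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:good}, the event $\Good\cap\{\ell>\delta\}$ has probability at
least $1-2\delta$. On it, the adjusted epoch ends at $Z_E$, by
Lemma~\ref{lem:energy}. The variables $\ell$, $\xi'_{E-1}$ and
$(W_0,\dots,W_{E-1})$ are independent, so the law of $Z_E$ given this event is
$q_EO$. Since $\mu O=\mu$, Pinsker's inequality and Proposition~\ref{prop:decay}
give
\[
\TV(\rho P,\mu)\le2\delta+\TV(q_E,\mu)\le2\delta+\sqrt{6\delta}<\tfrac18 .
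\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=M_2/\varepsilon$, so that the two definitions of $D$ agree.

\emph{From one epoch to $N$.} Suppose that \eqref{eq:ca}--\eqref{eq:cc} hold. Let
$f_n$ be the density of $\nu P^n$ with respect to $\mu$, and let
$\theta_n=\TV(\nu P^n,\mu)$. Since $\mu P=\mu$, the sequence $\theta_n$ is
nonincreasing, and $\|f_n-1\|_{L^2(\mu)}\le\|f_n\|_{L^2(\mu)}\le M_2$. If
$\theta_n>\varepsilon$, then $\rho_\pm=\theta_n^{-1}(f_n-1)^\pm\mu$ are probability
measures whose densities have $L^2(\mu)$ norm at most $M$, and
$\nu P^n-\mu=\theta_n(\rho_+-\rho_-)$. By Proposition~\ref{prop:epoch},
\[
\theta_{n+1}=\theta_n\TV(\rho_+P,\rho_-P)\le\theta_n/4 .
\]
Hence $\theta_N\le\max\{\varepsilon,4^{-N}\}=\varepsilon$.

\emph{Parameters.} For a constant $C\ge4$, put
\[
t_0=42\log(43D/\delta),\qquad R=C(D+\Lambda),\qquad
h^{-2}=\tfrac2\delta\big(\kappa R+l_Ht_0R^{3/2}\big),\qquad
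E=\lceil t_0/h\rceil+1,
\]
and $\bar h=h\sqrt\kappa$. Then \eqref{eq:cc} holds, and $Eh\le t_0+2h\le2t_0$
gives \eqref{eq:ca}. Each of $\kappa$, $l_H$, $D$ and $\Lambda$ is at most
$e^\Lambda$, and $\Lambda>1$. So $E\le2t_0/h$ implies
$\log(4E/\delta^2)\le C_1(\Lambda+\log C)$, where $C_1$ is an absolute constant
that does not depend on $C$. Fix $C$ so large that $C\ge2C_1(1+\log C)$. Then
\eqref{eq:cb} holds as well.

\emph{Cost.} Write $\lesssim$ for an inequality up to an absolute constant. Since
$D\ge1$, we have both $t_0\lesssim\Lambda$ and $t_0^2\lesssim D$. Thus
$t_0^2R\lesssim\Lambda^2D+D\Lambda\lesssim\Lambda^2D$, and
\[
E\le2t_0/h\lesssim\sqrt\kappa\,(t_0^2R)^{1/2}+\sqrt{l_H}\,(t_0^2R)^{3/4}
\lesssim\Lambda\sqrt{\kappa D}+\Lambda^{3/2}\sqrt{l_H}\,D^{3/4}.
\]
Multiplying by $N\le3\log(2/\varepsilon)$ completes the proof.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

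\emph{The unadjusted chain.} The second theorem of \cite{BR26}, an entropy bound
for the unadjusted chain from a point, is not needed above and we have not reproved
it. Its proof can be shortened in the same way. It rests on the corrector bound
\cite[Proposition~4.10]{BR26}, and \eqref{eq:verlet} implies that bound with the
constants $\frac{13}2$ and $\frac{13}4$ reduced to $1$ and $\frac12$.

\emph{The dimension.} Section~\ref{sec:cond} uses only three properties of $\Good$:
it is likely, the sums $\Sigma_k$ are small on it, and $\kappa h^2|V|^2$ is small
on it. The last one is needed for the error term of \eqref{eq:verlet}, and it forces
$\bar h\lesssim d^{-1/2}$. We do not know whether a sharper form of
\eqref{eq:verlet}, with a finer choice of $\Good$, gives an equally short proof of
the $d^{1/4}$ bound of \cite{Obe26}.

\begin{thebibliography}{99}

\bibitem{BGL01} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of
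Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} \textbf{80} (2001),
669--696.

\bibitem{BR26} N. Bou-Rabee. Persistence pays: Square-root condition-number
dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a
non-reversibly updated accept/reject uniform. arXiv:2610.35781 (2026).

\bibitem{BR26b} N. Bou-Rabee. Breaking resonance: Square-root acceleration for
Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322 (2026).

\bibitem{BRO24} N. Bou-Rabee and S. Oberd\"orster. Mixing of Metropolis-adjusted
Markov chains via couplings: The high acceptance regime. \emph{Electron. J.
Probab.} \textbf{29} (2024).

\bibitem{Bre91} Y. Brenier. Polar factorization and monotone rearrangement of
vector-valued functions. \emph{Comm. Pure Appl. Math.} \textbf{44} (1991),
375--417.

\bibitem{CLW23} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate
estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}
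\textbf{247} (2023).

\bibitem{CC09} E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy
and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}
\textbf{19} (2009), 373--405.

\bibitem{CGP16} Y. Chen, T. T. Georgiou and M. Pavon. On the relation between
optimal transport and Schr\"odinger bridges: A stochastic control viewpoint.
\emph{J. Optim. Theory Appl.} \textbf{169} (2016), 671--691.

\bibitem{CRLVP20} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and
G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence.
\emph{Adv. Neural Inf. Process. Syst.} \textbf{33} (2020).

\bibitem{DMM19} A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin
Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} \textbf{20}
(2019).

\bibitem{Eva10} L. C. Evans. \emph{Partial Differential Equations}, 2nd ed.
American Mathematical Society, 2010.

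\bibitem{GLR17} I. Gentil, C. L\'eonard and L. Ripani. About the analogy between
optimal transport and minimal entropy. \emph{Ann. Fac. Sci. Toulouse Math.}
\textbf{26} (2017).

\bibitem{Gri94} A. Grigor'yan. Integral maximum principle and its applications.
\emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{124} (1994), 353--362.

\bibitem{LL26a} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive
hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083 (2026).

\bibitem{LL26b} B. Li and J. Lu. Space-time HWI inequalities and the Wasserstein
current for kinetic equations. arXiv:2611.04831 (2026).

\bibitem{Lu26} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped
Langevin dynamics. arXiv:2605.01933 (2026).

\bibitem{LuLuo26} J. Lu and Y. Luo. R\'enyi mixing bounds for kinetic samplers via
$L^2$ hypocoercivity. arXiv:2611.03921 (2026).

\bibitem{MSWW26} S. Mitra, V. Srinivasan, X. Wang and A. Wibisono. Accelerated
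mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902 (2026).

\bibitem{Nea20} R. M. Neal. Non-reversibly updating a uniform $[0,1]$ value for
Metropolis accept/reject decisions. arXiv:2001.11950 (2020).

\bibitem{Nel73} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}
\textbf{12} (1973), 211--227.

\bibitem{Obe26} S. Oberd\"orster. High-probability uniform mixing via Dobrushin
contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305 (2026).

\bibitem{OV00} F. Otto and C. Villani. Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}
\textbf{173} (2000), 361--400.

\bibitem{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
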